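\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\def\RN{\mathbb{R}} \def\QN{\mathbb{Q}} \def\ZN{\mathbb{Z}} \def\NN{\mathbb{N}}
\def\TT{\mathbb{T}} \def\C{\mathcal{C}} \def\dd{\,\mathrm{d}}
\def\vc{\mathbf{c}} \def\vf{\mathbf{f}} \def\vg{\mathbf{g}} \def\vm{\mathbf{m}}
\def\vp{\mathbf{p}} \def\vq{\mathbf{q}} \def\vu{\mathbf{u}} \def\vv{\mathbf{v}}
\def\vw{\mathbf{w}} \def\vx{\mathbf{x}} \def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\vo{\mathbf{0}} \def\vxi{\bm{\xi}} \def\vl{\bm{\lambda}} \def\vze{\bm{\zeta}}
\def\mA{\mathbf{A}} \def\mB{\mathbf{B}} \def\mE{\mathbf{E}} \def\mF{\mathbf{F}}
\def\mG{\mathbf{G}} \def\mI{\mathbf{I}} \def\mP{\mathbf{P}} \def\mQ{\mathbf{Q}}
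\def\mY{\mathbf{Y}} \def\mZ{\mathbf{Z}}

\begin{document}

\title{A Quadratic Differential-Algebraic Equation with Rational Data and No Input Determines Every Hyperarithmetical Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A singular linear differential-algebraic equation (DAE) with constant computable coefficients can turn a computable input into a non-computable solution, but the halting problem suffices to compute its values at computable times.
This paper shows that a quadratic DAE needs no input and obeys no such bound.
We construct a single autonomous quadratic DAE with rational coefficients such that, for every hyperarithmetical number $\alpha$, some integer initial value has exactly one continuous solution on every interval $[0,\delta]$, and one entry of this solution is $\alpha t$.
No other numbers occur as values, at computable times, of unique solutions of DAEs with computable data.
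Our DAE has index one for $t>0$ and is equivalent to a system $t^{2}\vx'=\mQ(t,\vx)$.
Both the exponent and the degree are minimal: a unique continuous solution of a polynomial initial value problem $t^{N}\vx'=\mP(t,\vx)$ with computable data is computable if $N=1$ or if $\mP$ is affine in $\vx$.
Moreover, the consistent initial values of our DAE do not form a Borel set.
\end{abstract}

\begin{IEEEkeywords}
Differential-algebraic equations, singular initial value problems, Turing computability, hyperarithmetical numbers
\end{IEEEkeywords}

\section{Introduction}

We study initial value problems for \emph{differential-algebraic equations (DAEs)}
\begin{equation}
\label{equ:DAE}
	(\mE\vz)'(t)=\mF(t,\vz(t))\,,\quad t\in\TT=[0,\delta]\,,
	\qquad\text{with}\qquad \vz(0)=\vz_{0}\,,
\end{equation}
where $\mE$ is a constant square matrix.
Such equations describe circuits, mechanisms and reaction networks whose states are subject to constraints.
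In many of these models, $\mF$ is a polynomial.
Suppose that the data are computable and that \eqref{equ:DAE} has exactly one solution.
Whether a digital computer can approximate this solution to a prescribed accuracy has been studied in two situations.

\emph{a) Invertible $\mE$:}
Then \eqref{equ:DAE} is an ordinary differential equation (ODE), and uniqueness implies computability \cite{Ruohonen,CollinsGraca}.
The non-computable solutions of Pour-El and Richards \cite{PER79} depend on non-uniqueness.

\emph{b) Singular $\mE$ and $\mF=\mA\vz+\vu(t)$:}
For regular pairs $(\mE,\mA)$, Boche, Pohl, Poor and Fitzek \cite{BPPF} constructed computable inputs $\vu$ for which the unique solution is absolutely continuous and has a non-computable value at a computable time.
The cause is that the equation differentiates its input, which happens when the index is at least two, and that differentiation does not preserve computability \cite{Myhill,BochePohl}.
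The construction in \cite{BPPF} yields every weakly computable number.
A derivative is a limit of difference quotients, so all values obtained from this mechanism are computable from the halting problem.

In case b), the non-computable number is written into a specially designed input, and the equation only extracts it.
The same holds for the extension to \eqref{equ:DAE} in \cite[Sec.~VI]{BPPF}, where the input is absorbed into $\mF$.
This leaves open what a singular equation can do by itself.

\begin{question}
Let $\mF$ be a polynomial and let all data of \eqref{equ:DAE} be rational, so that there is no input. Can a unique solution be non-computable? If so, which numbers occur as its values at computable times?
\end{question}

We show that exactly the hyperarithmetical numbers occur (Theorem~\ref{thm:Main}).
They include all finite iterates of the halting problem, the set of true sentences of arithmetic, and all further iterates along computable ordinals, each read as a binary expansion.
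One fixed quadratic DAE produces all of them from integer initial values.
This DAE is singular at the initial time only. It is equivalent to a problem
\begin{equation}
\label{equ:SIVP}
	t^{N}\vx'(t)=\mP(t,\vx(t))\,,\quad t\in(0,\delta]\,,
	\qquad\text{with}\qquad \vx(0)=\vx_{0}\,,
\end{equation}
for a continuous function $\vx$, where $N=2$ and $\mP$ has degree two.
We also prove that unique solutions of \eqref{equ:SIVP} with computable data are computable if $N=1$ or if $\mP$ is affine in $\vx$ (Theorem~\ref{thm:Sharp}).
The cases $N=1$ and $N\geq2$ are known as singularities of the first and of the second kind; see \cite{deHoogWeiss,SeilerSeiss} for numerical and geometric treatments of singular initial value problems.
So this classical distinction separates the computable numbers from the whole hyperarithmetical hierarchy.

The closest earlier results concern discontinuous data.
Dougherty and Kechris \cite{DK} obtained the hyperarithmetical numbers as Denjoy integrals of derivatives.
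Bournez \cite{Bournez99} showed that systems with piecewise constant derivatives reach a hyperarithmetical level that depends on their dimension.
Bournez and Gozzi \cite{BG1,BG2} constructed a discontinuous ODE whose unique solution encodes the halting problem, and they proposed to characterize the hyperarithmetical numbers by such initial value problems.
The logical strength of their method is analyzed in \cite{BN}, where DAEs are named as a subject for future work.
For polynomial equations, solvability of implicit systems is known to be undecidable (see \cite{DL} and the references therein), and so is Lyapunov stability \cite{Korda}.
These results concern decision problems, and they do not exhibit a non-computable unique solution.

Our proof uses Richardson's passage from Diophantine equations to elementary functions \cite{Richardson} and the usual closure properties of polynomial ODEs \cite{GCB,Carothers}.
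The main difficulty is uniqueness.
Polynomial ODEs compute because their initial values can be prescribed.
In \eqref{equ:SIVP}, the computation runs towards $t=0$, and the only available condition is imposed after it has finished.
We overcome this by running the computation forward and backward infinitely often, so that its initial values become visible in the limit.

Sections~\ref{sec:Notation} and \ref{sec:Comp} fix the notation and collect facts from computability theory.
Section~\ref{sec:DAE} relates \eqref{equ:DAE} to \eqref{equ:SIVP} and gives the upper bound.
The main results are in Section~\ref{sec:Main}, and further consequences are in Section~\ref{sec:Ext}.
The construction behind them, Lemma~\ref{lem:Main}, is carried out in Section~\ref{sec:Proof}.

\section{General Notation}
\label{sec:Notation}

Vectors and matrices are set in boldface, $x_{i}$ is the $i$-th entry of $\vx$, and $|\cdot|$ is the Euclidean norm.
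A polynomial map is called \emph{rational} if its coefficients belong to $\QN$.
It is called \emph{quadratic} if its total degree in all variables, including time, is at most two.
We write $\C(\TT,\RN^{n})$ for the continuous functions on $\TT=[0,\delta]$ with the maximum norm.
If such a function is continuously differentiable on $(0,\delta]$ and has bounded variation, then its derivative is integrable, and so it is absolutely continuous on $\TT$.

\section{Computability Analysis}
\label{sec:Comp}

Computable numbers and computable continuous functions are understood as in \cite{Weihrauch}.
For the following notions we refer to \cite{Moschovakis}.

\begin{definition}
A set $U\subset\RN^{k}$ is \emph{effectively open} if it is the union of a computably enumerable family of open rational balls. Its complement is then \emph{effectively closed}.
A set is $\Pi^{0}_{2}$ if it is the intersection of a uniformly effectively open sequence $U_{1},U_{2},\dots$.
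A set is $\Sigma^{1}_{1}$ if it is the projection of an effectively closed subset of $\RN^{k}\times\NN^{\NN}$, and it is $\Delta^{1}_{1}$ if both it and its complement are $\Sigma^{1}_{1}$.
A number $\alpha\in\RN$ is \emph{hyperarithmetical} if $\{r\in\QN: r<\alpha\}$ is $\Delta^{1}_{1}$.
\end{definition}

The class $\Sigma^{1}_{1}$ is closed under existential quantification over computable Polish spaces, such as $\C(\TT,\RN^{n})$ with computable $\delta$.
If $\alpha$ is hyperarithmetical, then $\{\alpha\}$ is $\Delta^{1}_{1}$.

\begin{proposition}[{\cite[Chs.~3 and 4]{Moschovakis}}]
\label{prop:DST}
Every $\Sigma^{1}_{1}$ set $A\subset\RN^{k}$ is the projection of a $\Pi^{0}_{2}$ set $S\subset\RN^{k+1}$.
If $A$ is $\Delta^{1}_{1}$, then $S$ can be chosen such that the projection is one-to-one on $S$.
Among the $\Sigma^{1}_{1}$ subsets of $\RN$ are a non-Borel set, a $\Sigma^{1}_{1}$-complete set of integers, and the set of all numbers that are not hyperarithmetical.
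\end{proposition}

The first two statements are usually formulated with effectively closed subsets of $\RN^{k}\times\NN^{\NN}$.
These become $\Pi^{0}_{2}$ subsets of $\RN^{k+1}$ when $\NN^{\NN}$ is identified with the irrational numbers in $(0,1)$ by continued fractions.

\section{DAEs with One Singular Time}
\label{sec:DAE}

\subsection{Solutions}

As in \cite{BPPF}, the algebraic variables of a DAE need only be continuous.

\begin{definition}
A \emph{solution} of \eqref{equ:DAE} is a continuous function $\vz$ on $\TT$ for which $\mE\vz$ is continuously differentiable and \eqref{equ:DAE} holds.
The vector $\vz_{0}$ is \emph{consistent} if a solution exists for some $\delta>0$.
A \emph{solution} of \eqref{equ:SIVP} is a function $\vx\in\C(\TT,\RN^{n})$ that is continuously differentiable on $(0,\delta]$ and satisfies \eqref{equ:SIVP}.
\end{definition}

Let $\mQ:\RN^{1+n}\to\RN^{n}$ be quadratic. With the problem
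\begin{equation}
\label{equ:Q}
	t^{2}\vx'=\mQ(t,\vx)\,,\qquad \vx(0)=\vx_{0}\,,
\end{equation}
we associate the following autonomous quadratic DAE for $\vz=(\theta,\vq,\vp,\vx)\in\RN^{1+3n}$:
\begin{equation}
\label{equ:QDAE}
	\theta'=1\,,\qquad \vq'=2\vp+\mQ(\theta,\vx)\,,\qquad \vo=\vq-\theta\vp\,,\qquad \vo=\vp-\theta\vx\,,
	\qquad \vz(0)=(0,\vo,\vo,\vx_{0})\,.
\end{equation}
Its solutions are exactly the functions $(t,t^{2}\vx,t\vx,\vx)$, where $\vx$ solves \eqref{equ:Q}.
Indeed, the two systems are equivalent for $t>0$, and $(t^{2}\vx)'=2t\vx+\mQ(t,\vx)$ extends continuously to $t=0$.
The Jacobian of the two constraints with respect to $(\vp,\vx)$ has determinant $\theta^{2n}$.
Hence \eqref{equ:QDAE} has index one at every positive time.

\subsection{A simple example}
\label{sec:Example}

Let $q$ be an odd positive integer, and consider
\begin{equation}
\label{equ:Example}
	t^{2}r'=\tfrac{1}{q}\,t\,r\,,\qquad t^{2}\omega'=t-r^{q}\,,\qquad r(0)=\omega(0)=0\,.
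\end{equation}
The first equation has the solutions $r=Ct^{1/q}$, $C\in\RN$.
The second equation then reads $\omega'=(1-C^{q})/t$, and so $\omega$ can be continuous at zero only if $C=1$.
Thus $r=t^{1/q}$, $\omega=0$ is the only solution.
Here one equation offers a free constant, and continuity in another equation selects its value.
Our construction makes such a selection by an arbitrary $\Pi^{0}_{2}$ condition.

\subsection{An upper bound}

The next statement is the standard observation that effectively closed singletons are hyperarithmetical.

\begin{lemma}
\label{lem:Upper}
Let $\mE$, $\mF$, $\vz_{0}$ and $\delta$ be computable, and assume that \eqref{equ:DAE} has exactly one solution $\vz$ on $\TT$.
Then all entries of $\vz(\tau)$ are hyperarithmetical for every computable $\tau\in\TT$.
\end{lemma}

\begin{IEEEproof}
The solutions are the zeros of the computable functional
\begin{equation*}
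	\vy\mapsto|\vy(0)-\vz_{0}|+\max_{t\in\TT}\Big|\mE(\vy(t)-\vz_{0})-\int_{0}^{t}\mF(s,\vy(s))\dd s\Big|
\end{equation*}
on the space of continuous functions. So they form an effectively closed set.
For $r\in\QN$, we have $r<z_{i}(\tau)$ if and only if some solution $\vy$ satisfies $r<y_{i}(\tau)$, and the same is true for $r\geq z_{i}(\tau)$.
Hence both conditions are $\Sigma^{1}_{1}$.
\end{IEEEproof}

\section{Non-computable Solutions without Input}
\label{sec:Main}

All lower bounds in this paper come from the following lemma, which is proved in Section~\ref{sec:Proof}.

\begin{lemma}
\label{lem:Main}
Let $S\subset\RN^{k}$ be a $\Pi^{0}_{2}$ set.
There are a rational quadratic map $\mQ:\RN^{1+n}\to\RN^{n}$ and functions $\vx^{\vc}:[0,\infty)\to\RN^{n}$, $\vc\in S$, with the following properties.
\begin{enumerate}
\item For every $\delta>0$, the solutions of \eqref{equ:Q} on $[0,\delta]$ with $\vx_{0}=\vo$ are exactly the restrictions of the functions $\vx^{\vc}$.
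\item $x^{\vc}_{i}(t)=c_{i}t$ for $i=1,\dots,k$.
\item $\vx^{\vc}$ is absolutely continuous on every $[0,\delta]$ and real analytic on $(0,\infty)$, and $t\,(\vx^{\vc})'(t)\to\vo$ as $t\to0$.
\end{enumerate}
\end{lemma}

\subsection{A universal equation}

Let $S_{e}=\bigcap_{j\geq1}U_{e,j}$, $e\in\NN$, be a standard enumeration of the $\Pi^{0}_{2}$ subsets of $\RN^{3}$.

\begin{lemma}
\label{lem:Universal}
There is one rational quadratic map $\mQ$ with the following property.
For all $e\in\NN$, $\eta\in\RN$ and $\delta>0$, the solutions of \eqref{equ:Q} on $[0,\delta]$ with $\vx_{0}=(0,\dots,0,e,\eta)$ correspond bijectively to the pairs $(\alpha,\beta)$ with $(\alpha,\beta,\eta)\in S_{e}$.
The correspondence is given by $x_{1}(t)=\alpha t$ and $x_{2}(t)=\beta t$, and all solutions have the regularity stated in Lemma~\ref{lem:Main}.
\end{lemma}

\begin{IEEEproof}
The set $S=\{(\alpha,\beta,e,\eta): e\in\NN,\ (\alpha,\beta,\eta)\in S_{e}\}$ is $\Pi^{0}_{2}$, because
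\begin{equation*}
	S=\bigcap_{j\geq1}\ \bigcup_{e\in\NN}\big\{\vc\in\RN^{4}: |c_{3}-e|<2^{-j-1},\ (c_{1},c_{2},c_{4})\in U_{e,j}\big\}\,.
\end{equation*}
Take the system that Lemma~\ref{lem:Main} provides for $S$.
Append four unknowns $(\omega_{3},\omega_{4},p_{3},p_{4})$ with the initial values $(0,0,e,\eta)$ and the equations
\begin{equation*}
	t^{2}\omega_{i}'=t\,p_{i}-x_{i}\,,\qquad t^{2}p_{i}'=0\,,\qquad i=3,4\,.
\end{equation*}
Along $\vx^{\vc}$, the $p_{i}$ are constant and $\omega_{i}'=(p_{i}-c_{i})/t$.
So $\vx^{\vc}$ extends to a solution of the larger system if and only if $(c_{3},c_{4})=(e,\eta)$. In this case the extension is unique, with $\omega_{3}=\omega_{4}=0$.
\end{IEEEproof}

\begin{theorem}
\label{thm:Main}
Let $\mQ$ be the rational quadratic map of Lemma~\ref{lem:Universal}. For $\alpha\in\RN$, the following statements are equivalent.
\begin{enumerate}
\item $\alpha$ is hyperarithmetical.
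\item There is an integer vector $\vx_{0}$ such that the DAE \eqref{equ:QDAE} has exactly one solution on every interval $[0,\delta]$, $\delta>0$. This solution is absolutely continuous, it is real analytic for $t>0$, and
\begin{equation*}
	x_{1}(t)=\alpha\,t\,.
\end{equation*}
\item $\alpha$ is an entry of $\vz(\tau)$, where $\tau$ is computable and $\vz$ is the unique solution of some DAE \eqref{equ:DAE} with computable $\mE$, $\mF$, $\vz_{0}$ and $\delta$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Assume 1). By Proposition~\ref{prop:DST}, applied to $\{\alpha\}$, there is a $\beta\in\RN$ for which $\{(\alpha,\beta)\}$ is $\Pi^{0}_{2}$.
Choose $e$ with $S_{e}=\{(\alpha,\beta,0)\}$. Then Lemma~\ref{lem:Universal} with $\eta=0$ gives 2).
Statement 2) implies 3) with $\tau=\delta=1$, and 3) implies 1) by Lemma~\ref{lem:Upper}.
\end{IEEEproof}

\subsection{Equations whose unique solutions are computable}

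Neither the exponent nor the degree in \eqref{equ:Q} can be lowered.
The reason is the following estimate, which is proved in the Appendix.

\begin{lemma}
\label{lem:Holder}
Let $\mP$ be a real polynomial map and $N\geq1$, and assume that $N=1$ or that $\mP$ is affine in $\vx$.
If \eqref{equ:SIVP} has exactly one solution $\vx$ on $\TT$, then there are rational numbers $C,\gamma>0$ with
\begin{equation}
\label{equ:Holder}
	|\vx(t)-\vx_{0}|\leq C\,t^{\gamma}\,,\qquad t\in\TT\,.
\end{equation}
\end{lemma}

\begin{theorem}
\label{thm:Sharp}
Let $\mP$ be a polynomial map with computable coefficients, let $\vx_{0}$ and $\delta$ be computable, and assume that \eqref{equ:SIVP} has exactly one solution $\vx$ on $\TT$.
If $N=1$, or if $N\geq1$ and $\mP$ is affine in $\vx$, then $\vx$ is a computable continuous function on $\TT$.
\end{theorem}

\begin{IEEEproof}
For $\vv\in\RN^{n}$, let $\vx_{\vv}$ be the maximal solution of the regular ODE $\vx'=t^{-N}\mP(t,\vx)$, $t>0$, with $\vx_{\vv}(\delta)=\vv$.
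Given $\vv$, one can enumerate the interval of existence of $\vx_{\vv}$ and compute $\vx_{\vv}$ on it \cite{GZB}.
Let $U$ be the set of all $\vv$ for which $|\vx_{\vv}(t)-\vx_{0}|>Ct^{\gamma}$ at some rational $t<\delta$ in this interval, with $C,\gamma$ from \eqref{equ:Holder}.
Then $U$ is effectively open.
If $\vv\notin U$, then $\vx_{\vv}$ stays bounded as $t$ decreases. So it exists on $(0,\delta]$ and tends to $\vx_{0}$.
By uniqueness, the complement of $U$ is the single point $\vx(\delta)$.

Fix a closed rational box that contains this point.
For a rational $\epsilon>0$, search for a rational ball of radius $\epsilon$ that covers the box together with finitely many of the balls enumerated for $U$.
The search ends by compactness, and the ball found contains $\vx(\delta)$.
Hence $\vx(\delta)$ is computable, and so is $\vx$ on $(0,\delta]$.
Near zero, \eqref{equ:Holder} supplies the required error bound.
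\end{IEEEproof}

\subsection{Discussion}

Take a non-computable $\alpha$ in Theorem~\ref{thm:Main}.
Since $\alpha=x_{1}(t)/\theta(t)$, the state is non-computable at every positive time, although it starts at an integer point.
For a suitable $\alpha$, no finite number of iterations of the halting problem suffices to compute it.
The solution is nevertheless absolutely continuous, like the solutions in \cite{BPPF}.

The proof of Theorem~\ref{thm:Sharp} shows where the difficulty lies.
It works for every $N$ and $\mP$ as soon as $|\vx(t)-\vx_{0}|$ has a computable upper bound that tends to zero with $t$.
So for a non-computable solution, the convergence to the initial value cannot be effective.

\section{Extensions and Further Discussions}
\label{sec:Ext}

For a linear DAE, the consistent initial values form an affine space or the empty set.
For an ODE with continuous right-hand side, unique solutions depend continuously on their initial values.
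Both properties fail for \eqref{equ:QDAE} in a strong sense.

\begin{corollary}
Consider \eqref{equ:QDAE} with the map $\mQ$ of Lemma~\ref{lem:Universal} and with $\vx_{0}=(0,\dots,0,e,\eta)$.
\begin{enumerate}
\item For every $\Sigma^{1}_{1}$ set $A\subset\RN$, there is an $e\in\NN$ such that the initial value is consistent if and only if $\eta\in A$.
Hence the set of consistent initial values is not a Borel set, and its integer points form a $\Sigma^{1}_{1}$-complete set.
\item For every $f:\RN\to\RN$ with a $\Delta^{1}_{1}$ graph, there is an $e\in\NN$ such that every $\eta\in\RN$ gives exactly one solution, and $x_{1}(t)=f(\eta)\,t$.
\item There is a consistent integer initial value such that $x_{1}(1)$ is not hyperarithmetical for any solution on $[0,1]$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
By Proposition~\ref{prop:DST}, we can choose $S_{e}$ such that its projection to the $(\alpha,\eta)$-plane is $\{0\}\times A$ in case 1), and such that it projects one-to-one onto $\{(f(\eta),\eta):\eta\in\RN\}$ in case 2).
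In case 3), we let the projection consist of all $(\alpha,0)$ with $\alpha$ not hyperarithmetical.
Now apply Lemma~\ref{lem:Universal}.
The second sentence of 1) follows from the examples in Proposition~\ref{prop:DST}, since consistency is a $\Sigma^{1}_{1}$ condition by the proof of Lemma~\ref{lem:Upper}.
\end{IEEEproof}

Theorem~\ref{thm:Main} also holds in two other natural settings.

\paragraph{Regular linearization}
The matrix pairs in \cite{BPPF} are regular, that is, $\det(\lambda\mE-\mA)\not\equiv0$.
We can arrange this for the linearization $\mA=\mF'(\vz_{0})$.
Replace the constraint $\vo=\vq-\theta\vp$ in \eqref{equ:QDAE} by
\begin{equation*}
	\vf'=\vx\,,\qquad \vg'=\vf+\theta\vx+\epsilon(\vq-\theta\vp)\,,\qquad \vo=\vg-\theta\vf\,,\qquad \vf(0)=\vg(0)=\vo\,,
\end{equation*}
with a rational $\epsilon>0$.
Differentiating the new constraint restores the old one, so the solutions of the two DAEs correspond bijectively.
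A vector in the kernel of $\mE-\mA$ satisfies $\theta=0$, $\vp=\vg=\vo$, $\vf=\vx$, $\vq=\mB\vx$ and $(\mI+\epsilon\mB)\vx=\vo$, where $\mB=\partial_{\vx}\mQ(0,\vx_{0})$.
The matrix $\mB$ does not depend on $(e,\eta)$. So for one small $\epsilon$, the pair is regular at all these initial values.

\paragraph{Continuously differentiable solutions}
Since $t\vx'(t)\to\vo$, the function $\vp=t\vx$ is continuously differentiable on $[0,\delta]$. It satisfies
\begin{equation*}
	t^{3}\vp'=t^{2}\vp+t^{2}\mQ(t,\vp/t)\,,\qquad \vp(0)=\vo\,,\quad \vp'(0)=\vx_{0}\,,
\end{equation*}
whose right-hand side is a rational polynomial map.
Conversely, every continuously differentiable solution $\vp$ gives a solution $\vp/t$ of \eqref{equ:Q}.
So for $\vx_{0}$ as in Theorem~\ref{thm:Main}, this problem has exactly one continuously differentiable solution, and $p_{1}(t)=\alpha t^{2}$.

\section{Proof of Lemma~\ref{lem:Main}}
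\label{sec:Proof}

Write $S=\bigcap_{j\geq1}U_{j}$ with uniformly effectively open sets $U_{1}\supset U_{2}\supset\cdots$.
The construction has four ingredients:
\begin{enumerate}
\item an elementary function that is unbounded above exactly for $\vc\in S$ (Subsection~\ref{sec:Test});
\item a polynomial ODE, with given initial values, that turns this property into a limit (Subsection~\ref{sec:ODE});
\item a system in which these initial values are replaced by conditions at infinity (Subsection~\ref{sec:Sweep});
\item a reduction to degree two that creates no new solutions (Subsection~\ref{sec:Quad}).
\end{enumerate}
They are assembled in Subsection~\ref{sec:Assemble}.

\subsection{A function associated with $S$}
\label{sec:Test}

Consider all $(j,l,\vm)\in\ZN^{2+k}$ with $j,l\geq1$ for which the closed ball $\{\vc:|l\vc-\vm|\leq1\}$ lies in $U_{j}$.
By compactness, this set of tuples is computably enumerable.
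By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Matiyasevich}, it is the projection to the first $k+2$ coordinates of the set of integer zeros of a polynomial $D\in\ZN[\xi_{1},\dots,\xi_{d}]$. Put
\begin{equation*}
	R(\vc,\vxi)=D(\vxi)^{2}+\sum_{i=1}^{k}(\xi_{2}c_{i}-\xi_{2+i})^{2}
	\qquad\text{and}\qquad
	L(\vc,\vxi)=\big(2+|\vc|^{2}+|\vxi|^{2}\big)^{\nu}\,.
\end{equation*}
Here $\nu\in\NN$ is so large that $|\nabla_{\vxi}R(\vc,\widetilde{\vxi})|\leq L(\vc,\vxi)$ whenever $\max_{i}|\widetilde{\xi}_{i}-\xi_{i}|\leq1/2$.
Following the method of \cite{Richardson}, we define, for $\rho\in\RN$,
\begin{equation*}
	H(\vc,\rho,\vxi)=\xi_{1}^{2}\Big[1-3R(\vc,\vxi)-L(\vc,\vxi)^{2}\sum_{i=1}^{d}\sin^{2}(\rho\,\xi_{i})\Big]\,.
\end{equation*}

\begin{lemma}
\label{lem:Test}
A vector $\vc\in\RN^{k}$ belongs to $S$ if and only if $\sup_{\vxi\in\RN^{d}}H(\vc,\pi,\vxi)=\infty$.
\end{lemma}

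\begin{IEEEproof}
Let $\vc\in S$ and $j\geq1$.
By simultaneous approximation, there are arbitrarily large $l\in\NN$ with $|l\vc-\vm|<1/2$ for some $\vm\in\ZN^{k}$.
For large $l$, the corresponding ball lies in $U_{j}$.
So there is a $\vxi\in\ZN^{d}$ with $\xi_{1}=j$ and $R(\vc,\vxi)<1/4$. At this point, $H\geq j^{2}/4$.

Now let $\vc\notin U_{j}$, and suppose that $H(\vc,\pi,\vxi)>0$.
Let $\overline{\vxi}$ be an integer point nearest to $\vxi$.
We have $R(\vc,\vxi)<1/3$. Since $|\sin(\pi\xi_{i})|\geq2|\xi_{i}-\overline{\xi}_{i}|$, we also have $L(\vc,\vxi)\,|\vxi-\overline{\vxi}|<1/2$.
The mean value theorem gives $R(\vc,\overline{\vxi})<1$.
Therefore the integer $D(\overline{\vxi})$ is zero, $\overline{\xi}_{1}\geq1$, and $\vc\in U_{\overline{\xi}_{1}}$.
It follows that $\overline{\xi}_{1}<j$ and $H\leq\xi_{1}^{2}\leq j^{2}$.
\end{IEEEproof}

\subsection{A polynomial ODE associated with $S$}
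\label{sec:ODE}

To keep all coefficients rational, we treat $\rho$ as a further parameter and write $\vl=(\vc,\rho)$.

\begin{lemma}
\label{lem:ODE}
There are a rational polynomial map $\mG$ and a rational polynomial $h$ such that, for every $\vl\in\RN^{k+1}$, the solution $\mY_{\vl}$ of
$\mY'=\mG(\vl,\mY)$, $\mY(0)=\vo$,
exists on $[0,\infty)$ and has the following properties.
\begin{enumerate}
\item $|\mY_{\vl}(\sigma)|\leq C_{\vl}\,\sigma$ for all $\sigma\geq0$, and the first entry of $\mY_{\vl}(\sigma)$ is $\sin\sigma$.
\item The function $h_{\vl}(\sigma)=h(\vl,\mY_{\vl}(\sigma))$ has bounded variation on $[0,\infty)$.
\item Its limit $h_{\vl}(\infty)$ is zero if and only if $\vc\in S$ and $\rho=\pi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $u\geq0$ and $i=1,\dots,d$, put
\begin{equation*}
	\ell(u)=\frac{1}{1+u^{2}}\,,\qquad g_{i}(u)=\frac{1}{\cos^{2}(\rho^{i}u)+\ell(u)}\,,\qquad \xi_{i}(u)=g_{i}(u)\sin(\rho^{i}u)\,,
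\end{equation*}
and let $M$ solve
\begin{equation*}
	M'(u)=\exp\big(u\,[H(\vc,\rho,\vxi(u))-M(u)]\big)\,,\qquad M(0)=0\,.
\end{equation*}
The function $M$ is increasing, and it exists on $[0,\infty)$ because $M'\leq\exp(uH)$.

We claim that for $\rho=\pi$, the function $M$ is unbounded if and only if $\vc\in S$.
If $\vc\notin S$, then $H\leq B$ for some $B\geq0$ by Lemma~\ref{lem:Test}.
Once $M\geq B+1$, we have $M'\leq\exp(-u)$, and so $M\leq B+2$.
Now let $\vc\in S$, and suppose that $M\leq B$.
Choose $\vxi^{*}$ with $H(\vc,\pi,\vxi^{*})>B$, and write $\xi_{i}^{*}=\sin\vartheta_{i}/\cos^{2}\vartheta_{i}$ with $|\vartheta_{i}|<\pi/2$.
The numbers $\pi,\dots,\pi^{d}$ are linearly independent over $\QN$.
By the Kronecker--Weyl theorem, the curve $(\pi u,\dots,\pi^{d}u)$ modulo $2\pi$ therefore spends infinite time in each neighborhood of $(\vartheta_{1},\dots,\vartheta_{d})$.
Since $\ell(u)\to0$, we get $H(\vc,\pi,\vxi(u))>B$, and hence $M'(u)\geq1$, on a set of infinite measure. This contradicts $M\leq B$ and proves the claim.

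Consequently,
\begin{equation}
\label{equ:h}
	\frac{1}{1+M(u)}+(\rho-2\arctan u)^{2}
\end{equation}
has bounded variation for every $\vl$, and it tends to zero exactly if $\rho=\pi$ and $\vc\in S$.

Let $\vf$ be the vector of the functions
\begin{equation*}
	u,\quad \ell,\quad \arctan u,\quad \sin(\rho^{i}u),\quad \cos(\rho^{i}u),\quad g_{i},\quad \sin(\rho\xi_{i}),\quad \cos(\rho\xi_{i}),\quad M,\quad M',\quad \frac{1}{1+M}\,.
\end{equation*}
The functions $\xi_{i}$, $H$ and \eqref{equ:h} are rational polynomials in $(\vl,\vf)$.
Differentiating the list from left to right shows that the same is true for all entries of $\vf'$.
Moreover, $\vf(0)$ is rational and does not depend on $\vl$.

It remains to slow the system down. Put $\varphi=1/(1+u^{2}|\vf'|^{2})$.
Then $\varphi(0)=1$, and $\varphi'=-\varphi^{2}(u^{2}|\vf'|^{2})'$ is a rational polynomial in $(\vl,\vf,\varphi)$.
The new time $\sigma=\int_{0}^{u}\varphi^{-1}$ runs through $[0,\infty)$, and passing to it multiplies all derivatives by $\varphi$.
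So the system remains polynomial.
We have $0<\varphi\leq1$, and $|\mathrm{d}\vf/\mathrm{d}\sigma|=\varphi|\vf'|\leq1/2$ for $u\geq1$.
Hence
\begin{equation*}
	\mY_{\vl}=\big(\sin\sigma,\ \cos\sigma-1,\ \vf-\vf(0),\ \varphi-1\big)
\end{equation*}
satisfies 1). With $h$ given by \eqref{equ:h}, Properties 2) and 3) hold as well.
\end{IEEEproof}

\subsection{Replacing initial values by conditions at infinity}
\label{sec:Sweep}

We now traverse $\mY_{\vl}$ along $\sigma=s\sin^{2}s$.
This argument becomes arbitrarily large, but it also returns to zero infinitely often.
The initial value of $\mY_{\vl}$ can be tested at the returns.
The phase of the oscillator that generates $\sin s$ can be tested at the times where $\sigma=s$, by comparing it with the first entry of $\mY_{\vl}$.

Let a dot denote $\mathrm{d}/\mathrm{d}s$. For $\vw=(\vl,a,b,\chi_{1},\chi_{2},\vy)$, consider the polynomial system
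\begin{equation}
\label{equ:Sweep}
\begin{gathered}
	\dot{\vl}=\vo\,,\qquad \dot a=b\,,\qquad \dot b=-a\,,\qquad \dot{\vy}=(a^{2}+2sab)\,\mG(\vl,\vy)\,,\\
	\dot\chi_{1}=-2sa(a+sb)\,\chi_{1}^{2}\,,\qquad \dot\chi_{2}=-2sb(b-sa)\,\chi_{2}^{2}\,,
\end{gathered}
\end{equation}
and the polynomial map
\begin{equation*}
	\mZ(s,\vw)=\Big(a^{2}+b^{2}-1,\ \ (1+s^{2}a^{2})\chi_{1}-1,\ \ (1+s^{2}b^{2})\chi_{2}-1,\ \ \chi_{1}\vy,\ \ \chi_{2}(y_{1}-a)\Big)\,.
\end{equation*}
For every $\vl$, a solution $\vw^{\vl}$ of \eqref{equ:Sweep} on $(0,\infty)$ is given by
\begin{equation*}
	a=\sin s\,,\quad b=\cos s\,,\quad \chi_{1}=\frac{1}{1+s^{2}a^{2}}\,,\quad \chi_{2}=\frac{1}{1+s^{2}b^{2}}\,,\quad \vy=\mY_{\vl}(sa^{2})\,.
\end{equation*}

\begin{lemma}
\label{lem:Sweep}
Let $s_{0}>0$. A solution $\vw$ of \eqref{equ:Sweep} on $[s_{0},\infty)$ satisfies $\int_{s_{0}}^{\infty}|\mZ(s,\vw(s))|^{2}\dd s<\infty$ if and only if $\vw=\vw^{\vl}$ for some $\vl$.
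\end{lemma}

\begin{IEEEproof}
Along $\vw^{\vl}$, the first three entries of $\mZ$ vanish.
By Lemma~\ref{lem:ODE}, we have $|\vy|\leq C_{\vl}sa^{2}$ and $|y_{1}-a|=|\sin(s-sb^{2})-\sin s|\leq sb^{2}$. Therefore
\begin{equation}
\label{equ:Zbound}
	|\mZ(s,\vw^{\vl}(s))|\leq(C_{\vl}+1)/s\,,
\end{equation}
and the integral is finite.
Conversely, let $\vw$ be a solution for which it is finite.

1) The first entry of $\mZ$ is constant, and hence zero. So $a=\sin(s+\phi)$ and $b=\cos(s+\phi)$ for some $\phi$.
Since the harmonic series diverges, the sets
\begin{equation*}
	I_{a}=\{s\geq s_{0}: s|a(s)|\leq1\}\qquad\text{and}\qquad I_{b}=\{s\geq s_{0}: s|b(s)|\leq1\}
\end{equation*}
have infinite measure.

2) The second entry of $\mZ$ excludes $\chi_{1}\equiv0$. So $\chi_{1}$ has no zeros, and $1/\chi_{1}=C+s^{2}a^{2}$ with a constant $C$.
This function never vanishes, and $s^{2}a^{2}$ takes all non-negative values. Hence $C>0$.
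On $I_{a}$, the second entry of $\mZ$ has modulus at least $|1-C|/(C+1)$, which forces $C=1$.
In the same way, $1/\chi_{2}=1+s^{2}b^{2}$.
In particular, $\chi_{1}\geq1/2$ on $I_{a}$ and $\chi_{2}\geq1/2$ on $I_{b}$.

3) Let $s_{1}>s_{0}$ be a zero of $a$. Let $\mY$ solve $\mY'=\mG(\vl,\mY)$ with $\mY(0)=\vy(s_{1})$, on its maximal forward interval $[0,\sigma^{*})$.
By uniqueness for ODEs, $\vy(s)=\mY(sa^{2})$ on the connected component of $\{s\geq s_{0}: sa^{2}<\sigma^{*}\}$ that contains $s_{1}$.
If $\sigma^{*}$ were finite, this component would have a finite right endpoint, and $\vy$ would be unbounded near it.
So $\sigma^{*}=\infty$, and $\vy(s)=\mY(sa^{2})$ for all $s\geq s_{0}$.
On $I_{a}$ we have $sa^{2}\leq1/s$, and so $\vy(s)\to\mY(0)$ as $s\to\infty$ within $I_{a}$.
Since $\chi_{1}\vy$ is square integrable, we obtain $\mY(0)=\vo$, that is, $\mY=\mY_{\vl}$.

4) On $I_{b}$ we have $|s-sa^{2}|\leq1/s$. Using $\sin s=a\cos\phi-b\sin\phi$, we find there
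\begin{equation*}
	y_{1}-a=\sin(sa^{2})-a=a(\cos\phi-1)+O(1/s)\,,
\end{equation*}
while $|a|\to1$. Since $\chi_{2}(y_{1}-a)$ is square integrable, $\cos\phi=1$. Thus $\vw=\vw^{\vl}$.
\end{IEEEproof}

Along $\vw^{\vl}$, the function $h(\vl,\vy)=h_{\vl}(s\sin^{2}s)$ keeps returning to $h_{\vl}(0)$.
The next lemma recovers the limit $h_{\vl}(\infty)$ by averaging.

\begin{lemma}
\label{lem:Average}
Let $\vw=\vw^{\vl}$ and $s_{0}>0$. The equation
\begin{equation}
\label{equ:Average}
	\dot v=\frac{a^{2}}{s}\,\big(v-h(\vl,\vy)\big)
\end{equation}
has exactly one bounded solution on $[s_{0},\infty)$. It has bounded variation and tends to $h_{\vl}(\infty)$.
If this limit is zero, then also $s\dot v(s)\to0$.
\end{lemma}

\begin{IEEEproof}
The function $\psi(s)=\int_{s_{0}}^{s}\sin^{2}(u)\,u^{-1}\dd u$ is an increasing homeomorphism from $[s_{0},\infty)$ onto $[0,\infty)$.
Two solutions differ by a multiple of $\exp\psi$, so at most one is bounded.
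Put $f(s)=h_{\vl}(s\sin^{2}s)-h_{\vl}(s)$.
If $s\sin^{2}s\leq\sigma\leq s$, then $\dot\psi(s)\leq\sigma/s^{2}$. So Tonelli's theorem gives
\begin{equation*}
	\int_{s_{0}}^{\infty}|f|\,\dot\psi\dd s
	\leq\int_{0}^{\infty}|h_{\vl}'(\sigma)|\int_{\sigma}^{\infty}\frac{\sigma}{s^{2}}\dd s\dd\sigma
	=\int_{0}^{\infty}|h_{\vl}'(\sigma)|\dd\sigma<\infty\,.
\end{equation*}
Now regard $h_{\vl}(s)$ and $f(s)$ as functions $\widetilde h$ and $\widetilde f$ of $\psi$.
For a bounded continuous $g$, the function $(\mathcal{K}g)(\psi)=\int_{0}^{\infty}\exp(-u)\,g(\psi+u)\dd u$ satisfies $(\mathcal{K}g)'=\mathcal{K}g-g$.
Hence $v=\mathcal{K}\widetilde h+\mathcal{K}\widetilde f$ is a bounded solution.
The first term is an average of translates of $\widetilde h$, so it has bounded variation and the limit $h_{\vl}(\infty)$.
The second term and its derivative are integrable, because $\widetilde f$ is. So it has bounded variation and the limit zero.

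Finally, $s\dot v=a^{2}v-a^{2}h_{\vl}(sa^{2})$, and for each $s$ either $a^{2}\leq s^{-1/2}$ or $sa^{2}\geq s^{1/2}$.
Since $h_{\vl}$ is bounded, this proves the last statement.
\end{IEEEproof}

\subsection{Reduction to degree two}
\label{sec:Quad}

A polynomial ODE becomes quadratic when monomials are added as new unknowns \cite{Carothers}.
At a singular point, the initial values need not force these unknowns to equal the monomials.
We therefore add a damping term, as in Baumgarte's stabilization of constraints \cite{Baumgarte}.

\begin{lemma}
\label{lem:Quad}
Let $\mP$ be a rational polynomial map. There is a rational quadratic problem \eqref{equ:Q} with zero initial values whose solutions, on every $[0,\delta]$, are exactly the solutions of $t^{2}\vx'=\mP(t,\vx)$, $\vx(0)=\vo$, extended by a fixed list of non-constant monomials in $(t,\vx)$.
\end{lemma}

\begin{IEEEproof}
Let $p=\max(2,\deg\mP)$.
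Introduce an unknown $X_{\mu}$ for each monomial $\mu$ in $(t,\vx)$ of degree $2,\dots,p$, and fix a factorization $\mu=\mu_{1}\mu_{2}$ into non-constant monomials.
For monomials of degree at most one, let $X_{\mu}$ stand for $\mu$ itself.
If $\deg\mu\leq p$, then $t^{2}\partial_{t}\mu+\mP\cdot\nabla_{\vx}\mu$ has degree less than $2p$.
So it is obtained from a rational quadratic polynomial $W_{\mu}(X)$ by replacing each unknown with its monomial.
For an integer $\kappa$, to be chosen below, consider
\begin{equation*}
	t^{2}x_{i}'=W_{x_{i}}(X)\,,\qquad t^{2}X_{\mu}'=W_{\mu}(X)-\kappa\,(X_{\mu}-X_{\mu_{1}}X_{\mu_{2}})\,,\quad 2\leq\deg\mu\leq p\,,
\end{equation*}
with zero initial values.
Every solution of the original problem gives a solution of this one through $X_{\mu}=\mu(t,\vx)$.

Conversely, take any solution and put $\Delta_{\mu}=X_{\mu}-\mu(t,\vx)$, which is zero if $\deg\mu\leq1$. For $\deg\mu\geq2$,
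\begin{equation}
\label{equ:Residual}
	t^{2}\Delta_{\mu}'=T_{\mu}-\kappa\Delta_{\mu}+\kappa\,(X_{\mu_{2}}\Delta_{\mu_{1}}+\mu_{1}\Delta_{\mu_{2}})\,,
	\qquad
	T_{\mu}=W_{\mu}(X)-t^{2}\partial_{t}\mu-\sum_{i}W_{x_{i}}(X)\,\partial_{x_{i}}\mu\,.
\end{equation}
As a polynomial in $(t,\vx,\Delta)$, the vector $T$ does not depend on $\kappa$ and vanishes for $\Delta=0$.
So $|T|\leq C|\Delta|$ on the unit ball. Fix $\kappa>C$.
The factors $X_{\mu_{2}}$ and $\mu_{1}$ tend to zero with $t$. Hence, for small $t>0$,
\begin{equation*}
	\tfrac{1}{2}t^{2}\big(|\Delta|^{2}\big)'\leq\big(C-\kappa+o(1)\big)|\Delta|^{2}\leq0\,.
\end{equation*}
Since $\Delta$ is continuous and $\Delta(0)=0$, it vanishes on some interval $[0,\epsilon]$.
On $[\epsilon,\delta]$, Equation \eqref{equ:Residual} bounds $|\Delta'|$ by a multiple of $|\Delta|$, and Gronwall's inequality gives $\Delta=0$ there as well.
\end{IEEEproof}

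\subsection{Proof of Lemma~\ref{lem:Main}}
\label{sec:Assemble}

We have $\vw^{\vl}=O(s)$ as $s\to\infty$, and \eqref{equ:Sweep} is polynomial.
So there is a $K\in\NN$, independent of $\vl$, such that $\vw^{\vl}$ and $\dot{\vw}^{\vl}$ are $O(s^{K-2})$.
Combine \eqref{equ:Sweep} and \eqref{equ:Average} with the equation $\dot v_{0}=-|\mZ(s,\vw)|^{2}$, and use the unknown
\begin{equation*}
	\vze=\big(s^{-K}\vw,\ v_{0},\ v\big)\,.
\end{equation*}
The resulting right-hand side is a rational polynomial map in $s$, $1/s$ and $\vze$. So the system can be written as
\begin{equation}
\label{equ:zeta}
	\dot{\vze}=s^{J}\,\mP_{0}(1/s,\vze)
\end{equation}
with some $J\in\NN$ and a rational polynomial map $\mP_{0}$.

We determine the solutions of \eqref{equ:zeta} on $[s_{0},\infty)$ that tend to $\vo$, for arbitrary $s_{0}>0$.
The condition $v_{0}\to0$ forces $v_{0}(s)=\int_{s}^{\infty}|\mZ|^{2}<\infty$, and so $\vw=\vw^{\vl}$ by Lemma~\ref{lem:Sweep}.
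By Lemma~\ref{lem:Average}, the condition $v\to0$ then determines $v$ and forces $h_{\vl}(\infty)=0$.
By Lemma~\ref{lem:ODE}, this means $\vl=(\vc,\pi)$ with $\vc\in S$.
Conversely, each $\vc\in S$ gives in this way a solution $\vze^{\vc}$ that tends to $\vo$.
It does not depend on $s_{0}$, so it is defined on $(0,\infty)$, and its first $k$ entries are $s^{-K}c_{i}$.
By the choice of $K$, by \eqref{equ:Zbound} and by Lemma~\ref{lem:Average}, it has bounded variation on $[s_{0},\infty)$ and satisfies $s\dot{\vze}^{\vc}\to\vo$.

Choose an odd integer $q\geq\max(K,J+2)$.
For the unknowns $(x_{1},\dots,x_{k},r,\omega,\vze)$, all with initial value zero, consider the rational polynomial system
\begin{equation}
\label{equ:Final}
	t^{2}x_{i}'=t\,r^{q-K}\zeta_{i}\,,\qquad
	t^{2}r'=\tfrac{1}{q}\,t\,r\,,\qquad
	t^{2}\omega'=t-r^{q}\,,\qquad
	t^{2}\vze'=-\tfrac{1}{q}\,r^{q-1-J}\,\mP_{0}(r,\vze)\,.
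\end{equation}
The second and third equations are \eqref{equ:Example}. So every solution on $[0,\delta]$ has $r=t^{1/q}$ and $\omega=0$.
For $s=1/r$ we have $t^{2}\,\mathrm{d}s/\mathrm{d}t=-r^{q-1}/q$.
The last equation is therefore \eqref{equ:zeta} on $[\delta^{-1/q},\infty)$, and its initial condition says that $\vze\to\vo$ as $s\to\infty$.
Hence its solutions are exactly the functions $\vze^{\vc}(t^{-1/q})$, $\vc\in S$.
The first equation then becomes $x_{i}'=c_{i}$, which gives $x_{i}=c_{i}t$.

Thus \eqref{equ:Final} has Properties 1) and 2) of Lemma~\ref{lem:Main}.
Its solutions are real analytic for $t>0$, where they solve a regular analytic ODE.
They have bounded variation on $[0,\delta]$, so they are absolutely continuous.
Since $t\,\mathrm{d}/\mathrm{d}t=-(s/q)\,\mathrm{d}/\mathrm{d}s$, they also satisfy the limit relation in Property~3).
Finally, Lemma~\ref{lem:Quad} replaces \eqref{equ:Final} by a quadratic system. Property~3) is preserved, because it is inherited by products.
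\hfill$\blacksquare$

\section{Conclusions}

A singular DAE does not need an input in order to have a non-computable unique solution.
One quadratic equation with rational coefficients, of index one at all positive times, determines every hyperarithmetical number from an integer initial value. At computable times, no DAE with computable data determines any other number.
For the problems \eqref{equ:SIVP}, non-computability requires both a nonlinearity and a singularity of the second kind.

The dimension of our equation depends on a universal Diophantine polynomial, and we have not tried to make it small.
Our results concern continuous and continuously differentiable solutions. They make no claim about problems that are uniquely solvable only among infinitely differentiable functions.

\appendix[Proof of Lemma~\ref{lem:Holder}]

We may assume $\vx_{0}=\vo$. It suffices to show $\vx(t)=O(t^{\gamma})$ as $t\to0$ for some $\gamma>0$.

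\subsection{The case $N=1$}

We have $\mP(0,\vo)=\vo$, since otherwise some entry of $\vx$ would diverge logarithmically.
The function $\vy(\tau)=\vx(\exp(-\tau))$ tends to $\vo$ as $\tau\to\infty$ and solves
\begin{equation}
\label{equ:Log}
	\vy'=\mA\vy+\vg(\tau,\vy)\,,\qquad
	\mA=-\partial_{\vx}\mP(0,\vo)\,,\quad \vg(\tau,\vy)=-\mP(\exp(-\tau),\vy)-\mA\vy\,.
\end{equation}
We compare $\vy$ with its translates.
Choose $\gamma\in(0,1)$ such that $\mA+\gamma\mI$ has no eigenvalue on the imaginary axis.
Consider the Banach space of continuous functions on $[T,\infty)$ with finite norm $\|\vv\|=\sup_{\tau\geq T}\exp(\gamma(\tau-T))|\vv(\tau)|$.
On this space, $\mathrm{d}/\mathrm{d}\tau-\mA$ has a right inverse $\mathcal{G}$ whose norm is at most a constant $C_{1}$ independent of $T$.
It is given by variation of constants, integrating from $T$ on the stable subspace of $\mA+\gamma\mI$ and from $\infty$ on the unstable subspace.
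Choose $\epsilon>0$ and $T>-\log\delta$ such that, for $\tau\geq T$, we have $|\vy(\tau)|\leq\epsilon$ and $\vg(\tau,\cdot)$ has Lipschitz constant at most $1/(2C_{1})$ on the ball of radius $2\epsilon$.

For $h>0$, put $\vy_{h}=\vy(\cdot+h)$. The function $\vy_{h}+\vv$ solves \eqref{equ:Log} on $[T,\infty)$ if
\begin{equation*}
	\vv=\mathcal{G}\big[\vg(\cdot,\vy_{h}+\vv)-\vg(\cdot+h,\vy_{h})\big]\,.
\end{equation*}
We have $|\vg(\tau,\vy_{h})-\vg(\tau+h,\vy_{h})|\leq C_{2}h\exp(-\tau)$.
So for small $h$, the right-hand side maps the ball $\|\vv\|\leq\epsilon$ into itself with Lipschitz constant $1/2$, and its fixed point satisfies $\|\vv_{h}\|=O(h)$.
The solution $\vy_{h}+\vv_{h}$ tends to $\vo$ at infinity, and its value at $T$ tends to $\vy(T)$ as $h\to0$.
By continuous dependence, it extends to $[-\log\delta,\infty)$ for some small $h>0$, and it then gives a solution of \eqref{equ:SIVP} on $\TT$.
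Uniqueness yields $\vy-\vy_{h}=\vv_{h}$ on $[T,\infty)$. Therefore
\begin{equation*}
	\vy(\tau)=\sum_{j=0}^{\infty}\vv_{h}(\tau+jh)=O(\exp(-\gamma\tau))\,.
\end{equation*}

\subsection{The affine case}

The bounded function $(\vx,1)$ solves a homogeneous linear system whose coefficients are meromorphic at zero.
By the Hukuhara--Turrittin theorem \cite[Sec.~19]{Wasow}, this system has, for small $t>0$, a fundamental matrix $\bm{\Phi}(t)\,t^{\mathbf{L}}\exp\bm{\Lambda}(t)$ of the following kind.
The matrix $\mathbf{L}$ is constant.
For some integer $p\geq1$, the matrix $\bm{\Lambda}$ is diagonal, and its entries $\Lambda_{j}$ are complex polynomials in $t^{-1/p}$ without constant term.
The matrix $\bm{\Phi}$ has an asymptotic expansion in powers of $t^{1/p}$ whose determinant is not the zero series.

Write $(\vx,1)=\bm{\Phi}\,t^{\mathbf{L}}\exp(\bm{\Lambda})\,\vc$.
Since $\bm{\Phi}^{-1}$ and $t^{-\mathbf{L}}$ are bounded by powers of $1/t$, so is $\exp(\bm{\Lambda})\vc$.
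Hence $c_{j}=0$ whenever $\operatorname{Re}\Lambda_{j}\to+\infty$.
The terms with $\operatorname{Re}\Lambda_{j}\to-\infty$ decay faster than every power of $t$, and in all other terms $\operatorname{Re}\Lambda_{j}\equiv0$.
Truncating the expansion of $\bm{\Phi}$, we can write each entry of $\vx$ as
\begin{equation*}
	x_{i}(t)=\sum_{(\varrho,l)}t^{\varrho}\,|\log t|^{l}\,g_{\varrho,l}(t)+O(t)\,,
\end{equation*}
with finitely many pairs of a real number $\varrho$ and an integer $l\geq0$.
Each $g_{\varrho,l}$ is a non-empty finite sum $\sum_{\nu}b_{\nu}\exp(\mathrm{i}\vartheta_{\nu}(t))$ with $b_{\nu}\neq0$, where the $\vartheta_{\nu}$ are distinct real linear combinations of $\log t$ and positive powers of $t^{-1/p}$.

Such a sum is bounded and does not tend to zero.
Indeed, in the variable $\tau=-\log t$, the derivative of $\vartheta_{\nu}-\vartheta_{\nu'}$ for $\nu\neq\nu'$ is a non-zero real polynomial in $\exp(\tau/p)$.
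It is eventually monotone and bounded away from zero.
Integration by parts shows that the mixed terms in $|g_{\varrho,l}|^{2}$ have bounded integrals. So the mean of $|g_{\varrho,l}|^{2}$ over $\tau_{0}\leq\tau\leq T$ tends to $\sum_{\nu}|b_{\nu}|^{2}>0$.

If any pairs occur, take the one with the least $\varrho$ and, among those, the greatest $l$.
If $\varrho\leq0$, then division by $t^{\varrho}|\log t|^{l}$ and the relation $x_{i}(t)\to0$ would give $g_{\varrho,l}\to0$, which is impossible.
So all exponents $\varrho$ are positive, and $\vx(t)=O(t^{\gamma})$ for some $\gamma>0$.
\hfill$\blacksquare$

\end{document}
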